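\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\gmax}{g_{\max}}
\newcommand{\Oh}{\widehat{O}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\alg}{Alg}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}

\title{Secretary and Prophet Algorithms for Packing Integer Programs\\ against a Clairvoyant Adversary}
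\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online packing integer programs with $d$ constraints and a large budget $B$ can be solved almost optimally on random inputs. This remains true when an adversary inserts items (the Byzantine secretary model) or raises values (the prophet-with-augmentations model). The known results, however, need an adversary who is ignorant of the randomness still to come.

We remove this assumption and determine what removing it costs. Against an adversary who sees the whole random input before corrupting it, the budget that is necessary and sufficient for a $(1-\e)$-approximation is
\[
\Theta\Big(\frac{\log^2 d+\log d\cdot\log^2(1/\e)}{\e^2}\Big).
\]
This holds in both models, for $d\ge\poly(1/\e)$, when the scale of the values is known up to a factor $\poly(d)$. The number of corruptions is unlimited. Without corruptions the answer is $\Theta(\e^{-2}\log d)$. With no knowledge of the scale, the threshold for $n$ items and fixed $\e$ in the Byzantine model is $\Theta(\log^2 d+\log n)$. Our main algorithm is deterministic and posts prices. It sells each resource through $O(\log(1/\e))$ competing dealers with geometrically decreasing bid--ask spreads.
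\end{abstract}

\section{Introduction}

Many online allocation problems are \emph{packing integer programs} (PIPs)
\[
\max\Big\{\sum_i c_ix_i \;\Big|\; \sum_i a_ix_i\le B\cdot\one,\ x\in\{0,1\}^n\Big\}.
\]
The items $(c_i,a_i)$, with value $c_i\ge0$ and size $a_i\in[0,1]^d$, appear one at a time, and each must be accepted or rejected on arrival. If the order is uniformly random, then a budget of $B=\Theta(\e^{-2}\log d)$ is necessary and sufficient for a $(1-\e)$-approximation \cite{AWY14,KRTV14,GM16,AD15}.

Argue, Gupta, Molinaro and Singla \cite{AGMS22} asked whether such guarantees survive corruption of the input. They considered two models. In the \emph{Byzantine secretary} model \cite{BGSZ20}, green items arrive at uniformly random times, an adversary adds red items, and the algorithm, which cannot see colors, competes with the green optimum. In the \emph{prophet-with-augmentations} model \cite{ISW20}, values are drawn independently from known distributions, an adversary raises them, and the algorithm competes with the expected optimum of the original values. Argue et al.\ obtained constant ratios in both. Ghuge, Singla and Wang \cite{GSW25} improved both ratios to $1-\e$, with budgets $\widetilde O(\e^{-2})$.

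Both models restrict the adversary in the same way. The red items are fixed before the green times are drawn, and an augmentation may not depend on later values. The analyses rely on this, since they need the current prices to be nearly independent of the next random item. Other standard notions of robustness have no such restriction. In semi-random graph models \cite{FK01} and in the strong contamination model of statistics \cite{DK23}, the adversary first inspects the random input and then alters it. We call such an adversary \emph{clairvoyant}, and ask:
\begin{quote}
\emph{Is near-optimal online packing possible against a clairvoyant adversary? If so, how large must the budget be?}
\end{quote}
There is reason for doubt. Garg et al.\ \cite{GKRS20} point out that for matching, an adversary who knows the random order and injects elements can recreate the worst-case model. We show that PIPs with large budgets behave differently, and we find the required budget up to a constant factor.

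\subsection{Our Results}

For $\e\in(0,\frac12]$ define
\[
B^*(d,\e):=\e^{-2}\,\ln(d/\e)\,\big(\ln(d/\e)+\ln^2(1/\e)\big).
\]
Throughout, the adversary is clairvoyant, and $C,c,\e_0$ are positive absolute constants. Our algorithms never violate the budget.

\medskip\noindent\textbf{PIPs in the Byzantine Secretary Model.}
Let $\OPT(\G)$ be the optimum over the set $\G$ of green items. We first assume a rough estimate of it, as \cite{AGMS22} do for this benchmark.

\begin{theorem}[Byzantine PIPs]\label{thm:byz}
Suppose we are given $\Oh$ and $\Lambda$ with $\Oh\le\OPT(\G)\le\Lambda\Oh$, and $B\ge C\cdot B^*(d\Lambda,\e)$. There is a deterministic posted-price algorithm that, with probability at least $1-\e$ over the green arrival times, obtains value at least $(1-\e)\OPT(\G)$ simultaneously for all choices of the red items. If the adversary also deletes green items, the guarantee drops by at most their total value.
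\end{theorem}

The bound does not depend on the number of items or on the fraction that is red. It also allows the optimum to be concentrated on a few items.

\medskip\noindent\textbf{PIPs in the Prophet-with-Augmentations Model.}
Let $\OPT_{base}$ be the expected optimum before augmentation.

\begin{theorem}[Prophet PIPs]\label{thm:prophet}
Suppose the values before augmentation are at most $\Lambda\cdot\OPT_{base}$, where $\Lambda\ge1$, and $B\ge C\cdot B^*(d\Lambda,\e)$. There is a deterministic posted-price algorithm with expected value at least $(1-\e)\OPT_{base}$, even if every augmentation depends on all the values.
\end{theorem}

\noindent\textbf{Matching Lower Bounds.}
Both terms of $B^*$ are necessary. The next theorem holds for randomized algorithms, and already for $\Lambda=1$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
The following hold in each of the two models.
\begin{enumerate}
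\item[(i)] If $\e\le\e_0$, $d\ge\e^{-30}$ and $B\le c\cdot B^*(d,\e)$, then no algorithm has ratio $1-\e$.
\item[(ii)] For every $r\in(0,1]$ there is $c_r>0$ such that, for all large $d$ and $B\le c_r\ln^2d$, no algorithm has ratio $r$. In the Byzantine model this holds with at most $\ln^2 d$ items, all of value $1$ and half of them green.
\end{enumerate}
\end{theorem}

So the threshold is $\Theta(B^*(d,\e))$ whenever $\e\le\e_0$, $d\ge\e^{-30}$ and $\Lambda\le\poly(d)$. Part~(ii) shows that clairvoyance strictly helps the adversary. Without it, \cite{AGMS22} obtain constant ratios with budget $O(\log d)$ for prophets, and with budget about $\log d\cdot\log\log n$ on Byzantine instances like those in part~(ii).

\medskip\noindent\textbf{Byzantine PIPs without an Estimate.}
With no estimate, one cannot compete with $\OPT(\G)$ even against an oblivious adversary. The standard benchmark then omits the most valuable green item $\gmax$ \cite{BGSZ20}.

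\begin{theorem}[No Estimate]\label{thm:noest}
Suppose the number $n$ of items is known and $B\ge C\big(B^*(d,\e)+\e^{-5}\ln(n/\e)\big)$. There is a randomized algorithm with expected value at least $(1-\e)\OPT(\G\setminus\gmax)$. Conversely, for $n\ge\ln^2d$, any fixed positive ratio requires $B=\Omega(\log^2d+\log n)$.
\end{theorem}

We do not determine the logarithmic factors in $1/\e$ when $d$ is subpolynomial in $1/\e$, nor the best power of $\e$ in front of $\log n$.

\subsection{Our Techniques}

\paragraph{Prices with spreads.}
As usual for posted prices \cite{FGL15}, we split the algorithm's value into utility and revenue. It then suffices to show, for each resource, that our revenue nearly covers what the optimal solution would have paid at our prices. Exponential pricing \cite{AAP93,GSW25} raises the price with each sale. In \cite{GSW25} it also lowers the price on a fixed schedule, so that revenue covers the cost of consuming exactly on schedule.

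The optimal solution fluctuates around the schedule. A clairvoyant adversary can use red items to make the price high exactly when the optimal solution is unusually hungry, and it can do this at every time scale. But the attack makes prices oscillate, and we design a market that profits from oscillation. Each resource is sold by dealers $s=0,\dots,S$, where $S\approx\log_2(1/\e)$. Each dealer prices exponentially, and restocks at a bid that is a factor $1+2^{-s}$ below its asking price. Its profit is then proportional to the total variation of that price. We write the market price as a telescoping sum over the dealers and sum by parts, which charges the adversary's gain at each scale to the dealers' profits.

The formula for $B^*$ can be read off from the design. To move its price by a constant factor, dealer $0$ must sell about $\e^{-1}\log d$ units, and each other dealer about $\e^{-1}S$ units. Prices range over a factor $\poly(d)$, so the dealers need a total stock of about $\e^{-1}(\log d+S^2)\log d$. This must be at most $\e B$.

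\paragraph{Lower bounds.}
Suppose the adversary offers only items whose cost, under a martingale price vector, is at least some fixed amount. Then no algorithm gains by timing its purchases. A clairvoyant adversary can couple this martingale with the green items so that every green item is unusually expensive when it arrives. Designing the coupling is a one-dimensional problem. One solution uses repeated halving, as in lower bounds for load balancing \cite{ANR95}, and gives the term $\log^2d$. Another uses the discrete Hilbert transform and gives the term $\log d\cdot\log^2(1/\e)$. It rests on the classical fact that this transform is bounded while its triangular part is not \cite{KP70}.

\subsection{Further Related Work}

Kesselheim and Molinaro \cite{KM20} study a single knapsack with bursts of corruption. Guha and McGregor \cite{GM09} let an adversary who sees a random stream delay a bounded number of its elements. The almighty adversary for prophet inequalities \cite{FSZ16,OAI26} sees all values but only chooses their order.

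The closest work to our deterministic analysis is that of Braverman et al.\ \cite{BLMSX25}. For one resource, they compete with strategies whose spending is within earth mover's distance $D$ of even pacing, at an additional regret of $O(\sqrt D)$. They also sum by parts, and their lower bound also uses martingale prices. Random spending over $T$ steps has $D\approx T^{3/2}$, for which their bound is $T^{3/4}$. Our results need a loss of $\widetilde O(\sqrt T)$.

Our dealers resemble the play operators of hysteresis theory \cite{BS96}. The idea of bounding an integral against a rough signal by truncated variations at many scales appears in the work of \L ochowski \cite{Loc18}.

\section{Byzantine Packing Integer Programs}\label{sec:byz}

The adversary first chooses the green items, and each receives an independent uniform time in $[0,1]$. The adversary sees these times. It then inserts finitely many red items at times of its choice, and orders simultaneous arrivals as it likes. The algorithm sees the value, size and time of each arrival. We write $\val(T)$ for the total value of a set $T$ of items.

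We prove ratios of the form $1-O(\e)$ for $\e\le1/16$. This suffices, since dividing $\e$ by a constant changes $B^*$ by a constant factor. Also, multiplying all sizes by $B'/B$ turns an instance with budget $B$ into an equivalent one with any budget $B'\le B$. Hence algorithms extend to larger budgets, and lower bounds to smaller ones. In this section we may therefore set
\[
B=\lfloor C_0\,B^*(d\Lambda,\e)\rfloor,\qquad \sigma:=81+\ln\big(d\Lambda(B+1)^3/\e\big),
\]
where $C_0$ is a large constant.

\subsection{Algorithm Outline}

The algorithm releases each resource gradually, in at most $B$ \emph{deliveries} that follow a fixed schedule. In the Byzantine model they occur at times $1/B,2/B,\dots,1$. The only property of the random input that we use is the following.

\begin{definition}[Regularity]\label{def:reg}
A \emph{ledger} is a finite sequence in which each entry is a \emph{delivery}, equal to $-1$, or a \emph{demand} in $[0,1]$. An \emph{$h$-swing} is a block of consecutive entries whose sum exceeds $h$ in absolute value. The ledger is \emph{regular} if, for every integer $h\in[12,B]$, every block with $m$ deliveries contains at most $5760\,m/h^2+\sigma$ disjoint $h$-swings.

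For a set $T$ of input items, the ledger of resource $j$ lists the deliveries of $j$ and the demands $a_{ij}$, $i\in T$, in the order they occur. The set $T$ is \emph{regular} if each of these $d$ ledgers can be made regular by inserting further demands.
\end{definition}

Regularity of $T$ does not depend on the values or on the items outside $T$, and it passes to subsets. We prove the next lemma in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:regbyz}
Any fixed feasible set of green items is regular with probability at least $1-\e/\Lambda$.
\end{lemma}

The main result of this section involves no randomness.

\begin{theorem}[Guarantee on Every Input]\label{thm:path}
Fix $\Oh>0$ and any schedule with at most $B$ deliveries per resource. On every input, Algorithm~\ref{alg:main} uses at most $(1-\e)B$ of each resource, and for every regular set $T$ its value satisfies
\[
\alg\ \ge\ \min\big\{\Lambda\Oh,\ (1-O(\e))\val(T)-\e\Oh\big\}.
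\]
\end{theorem}

Theorem~\ref{thm:byz} follows: apply Lemma~\ref{lem:regbyz} to an optimal green solution, and let $T$ be the part of it that the adversary did not delete. We prove Theorem~\ref{thm:path} by analyzing one resource in \S\ref{sec:single} and combining the resources in \S\ref{sec:combine}.

\subsection{Algorithm for a Single Resource}\label{sec:single}

Let $S:=\lceil\log_2(1/\e)\rceil$ and $\rho:=1-8\e$. Let $\kappa\ge4$ be an absolute constant, to be fixed in Lemma~\ref{lem:cost}. Dealer $s\in\{0,\dots,S\}$ has \emph{spread} $\Delta_s:=2^{-s}$ and \emph{depth} $w_s$, where
\[
w_0:=\frac{\kappa\sigma}{\e},\qquad w_1=\dots=w_S:=\frac{\kappa S}{\e},\qquad W:=\sum_sw_s=\frac{\kappa(\sigma+S^2)}{\e}.
\]
Note that $w_s\ge1/\e$ and $w_s\Delta_s\ge2$. Each dealer maintains an \emph{ask} $\alpha_s$, and its \emph{bid} is $\beta_s:=\alpha_s/(1+\Delta_s)$. The price of the resource is $\lambda:=\min_s\alpha_s$.

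\begin{algorithm}[h]
\caption{\textsc{Market}$(\varphi)$}\label{alg:market}
\begin{algorithmic}[1]
\State Initially $\alpha_s\gets\varphi$ for all $s$.
\State On a \emph{sale} of amount $a\in[0,1]$: collect $\lambda a$, choose a dealer $s$ with the lowest ask, and set $\alpha_s\gets\alpha_s(1+a/w_s)$.
\State On a \emph{delivery}: choose a dealer $s$ with the highest bid, and set $\alpha_s\gets\alpha_s(1-\rho/w_s)$.
\end{algorithmic}
\end{algorithm}

In this subsection we consider an arbitrary finite sequence of sales and at most $B$ deliveries. Let $\Rev$ be the total amount collected. We first show that the asks stay close together.

\begin{lemma}\label{lem:inv}
At all times, $\lambda\le\alpha_s\le(1+\Delta_s)\lambda$ for every $s$.
\end{lemma}
\begin{proof}
We must show that no bid exceeds any ask. This holds initially. A sale raises only the quotes of the chosen dealer $s$. Since $a/w_s\le\Delta_s$, its new bid is at most its old ask, which was the lowest ask. A delivery lowers only the quotes of the chosen dealer $s$. Since $(1+\Delta_s)(1-\rho/w_s)\ge(1+\Delta_s)(1-\Delta_s/2)\ge1$, its new ask is at least its old bid, which was the highest bid.
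\end{proof}

Next, the market can approach the budget only by collecting a very large revenue.

\begin{lemma}\label{lem:load}
The total amount sold, $Q$, satisfies $Q\le(1-5\e)B+2W\ln(1+\Rev/\varphi)$.
\end{lemma}
\begin{proof}
We use $\ln(1+x)\ge x/(1+x)$ and $w_s\ge1/\e$. A sale of $a$ raises $\sum_sw_s\ln(\alpha_s/\varphi)$ by at least $a/(1+\e)$, and a delivery lowers it by at most $\rho/(1-\e)$. A sale raises an ask by at most the amount collected, so $\alpha_s\le\varphi+\Rev$. Therefore
\[
\frac{Q}{1+\e}-\frac{\rho B}{1-\e}\le W\ln(1+\Rev/\varphi).
\]
Finally, $\rho(1+\e)/(1-\e)\le(1-8\e)(1+3\e)\le1-5\e$.
\end{proof}

Let $U_s$ be $\varphi$ plus the sum of all increases of $\alpha_s$. The maximum of $\alpha_s$ and the sum of its decreases are both at most $U_s$, so its total variation is at most $2U_s$. Define
\[
Z:=\sum_{\text{deliveries}}\alpha_S,\qquad F:=\sum_sw_s\Delta_sU_s,
\]
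where $\alpha_S$ is evaluated just before each delivery. Informally, $Z$ is the cost of consuming exactly on schedule, and $F$ is the profit from the spreads.

\begin{lemma}\label{lem:rev}
$\Rev+W\varphi\ \ge\ \frac{\rho}{1+\e}Z+\frac12F$.
\end{lemma}
\begin{proof}
A sale by dealer $s$ collects exactly $w_s$ times the increase of $\alpha_s$. Hence
\[
\Rev+W\varphi=\sum_sw_sU_s=\sum_s\frac{w_sU_s}{1+\Delta_s}+\sum_s\frac{w_s\Delta_sU_s}{1+\Delta_s}.
\]
The second sum is at least $F/2$. For the first, recall that $U_s$ is at least the total decrease of $\alpha_s$. At a delivery to dealer $s$, the decrease of $\alpha_s$ multiplied by $w_s/(1+\Delta_s)$ equals $\rho\beta_s$. This dealer has the highest bid, so $\rho\beta_s\ge\rho\beta_S\ge\rho\alpha_S/(1+\e)$.
\end{proof}

Regularity enters through summation by parts. For a sequence $f$ and a block $P$, let $\TV_P(f)$ be the sum of $|f(i+1)-f(i)|$ over consecutive indices in $P$.

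\begin{lemma}\label{lem:abel}
Let $P$ be a block with $m$ deliveries in a regular ledger $(y_i)$. For every real sequence $f$ and every integer $h\in[12,B]$,
\[
\Big|\sum_{i\in P}f(i)y_i\Big|\le O\Big(\Big(\frac mh+h\sigma\Big)\max_{i\in P}|f(i)|+h\,\TV_P(f)\Big).
\]
\end{lemma}
\begin{proof}
Cut $P$ into segments from left to right, ending a segment as soon as it becomes an $h$-swing. There are at most $5760m/h^2+\sigma+1$ segments. Within a segment $P'$, all partial sums have absolute value at most $h+1$. Summation by parts thus bounds its contribution by $(h+1)(\max_P|f|+\TV_{P'}(f))$. Now add over the segments.
\end{proof}

The following is the key lemma. It allows any dependence between the sales and the demands.

\begin{lemma}[Revenue Covers Regular Demand]\label{lem:cost}
Place demands at arbitrary moments of the run, so that together with the deliveries they form a regular ledger $(y_i)$. Let $\lambda(i)$ be the price just before entry $i$. Then
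\[
\sum_{\text{demands } i}\lambda(i)\,y_i\ \le\ (1+O(\e))\,(\Rev+W\varphi).
\]
\end{lemma}
\begin{proof}
Let $\alpha_s(i)$ be the ask just before entry $i$. Put $f_0:=\alpha_0$ and $f_s:=\alpha_s-\alpha_{s-1}$ for $s\ge1$. Since $\lambda\le\alpha_S=\sum_sf_s$,
\begin{equation}\label{eq:tele}
\sum_{\text{demands } i}\lambda(i)y_i\ \le\ Z+\sum_{s=0}^S\sum_if_s(i)y_i,
\end{equation}
where the inner sum runs over all entries. Lemma~\ref{lem:inv} gives $|f_s|\le2\Delta_s\lambda$. The total variation of $f_s$ is at most $2U_s+2U_{s-1}$, where $U_{-1}:=0$.

Cut the ledger into \emph{phases} from left to right. A phase $P$ begins with $\alpha_0$ equal to some $\mu_P$, and lasts as long as $\alpha_0(i)\in[\mu_P/2,2\mu_P]$. From the start of $P$ to the start of the next phase, $\alpha_0$ moves by at least $\mu_P/2$. The last phase has $\mu_P\le U_0$. Hence $\sum_P\mu_P\le5U_0$.

Throughout $P$ we have $|f_s|\le4\Delta_s\mu_P$ and $\alpha_S\ge\lambda\ge\alpha_0/2\ge\mu_P/4$. If $P$ has $m_P$ deliveries, the latter bound gives $\sum_Pm_P\mu_P\le4Z$.

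We apply Lemma~\ref{lem:abel} to $f_s$ in each phase, with
\[
h_s:=\big\lceil12\min\{1,S\Delta_s\}/\e\big\rceil .
\]
Since $S\Delta_s\ge\e$, we have $12\le h_s\le13\min\{1,S\Delta_s\}/\e\le B$. Adding over the phases gives
\begin{equation}\label{eq:scale}
\Big|\sum_if_s(i)y_i\Big|\le O\Big(\frac{\Delta_s}{h_s}Z+\Delta_sh_s\sigma U_0+h_s(U_s+U_{s-1})\Big).
\end{equation}
We sum each of the three terms over $s$:
\begin{itemize}
\item $\sum_s\Delta_s/h_s\le\e\sum_s(\Delta_s+1/S)=O(\e)$, so the first terms total $O(\e Z)$.
\item $\sum_s\Delta_sh_s\le26/\e$, so the second terms total $O(w_0U_0/\kappa)=O(F/\kappa)$.
\item $h_{s+1}\le h_s\le13w_s\Delta_s/\kappa$, so the third terms total $O(F/\kappa)$.
\end{itemize}
None of the hidden constants depends on $\kappa$. We fix $\kappa$ large enough that \eqref{eq:tele} is at most $(1+O(\e))Z+F/2$. Lemma~\ref{lem:rev} completes the proof.
\end{proof}

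\subsection{Combining the Resources}\label{sec:combine}

\begin{algorithm}[h]
\caption{\textsc{SpreadPricing}$(\Oh,\Lambda)$}\label{alg:main}
\begin{algorithmic}[1]
\State Start \textsc{Market}$(\varphi)$ for each resource, with $\varphi:=\e\Oh/(dW)$. Make deliveries as scheduled.
\For{each arriving item $(c,a)$}
\State Let $\lambda\in\mathbb R^d$ be the vector of current prices.
\If{$c\ge\ip\lambda a$} accept the item, and make a sale of $a_j$ in each market $j$.\EndIf
\If{some market has sold more than $(1-2\e)B$} \textbf{halt}.\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
The halting rule keeps each load below $(1-2\e)B+1\le(1-\e)B$.

Let $l:=\ln(d\Lambda/\e)$. Both $\sigma$ and $\ln(1+dW\Lambda/\e)$ are $O(l\ln C_0)$. So, for large $C_0$,
\begin{equation}\label{eq:tune}
W\ln(1+dW\Lambda/\e)\ \le\ O(\ln^2C_0)\cdot\e^{-1}\,l\,\big(l+\ln^2(1/\e)\big)\ \le\ \e B.
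\end{equation}

\emph{Case 1 (the algorithm halts).} Suppose market $j$ causes the halt. By Lemma~\ref{lem:load}, its revenue satisfies $W\ln(1+\Rev_j/\varphi)\ge\e B$. By \eqref{eq:tune}, $\Rev_j\ge\varphi\,dW\Lambda/\e=\Lambda\Oh$. Every accepted item is worth at least what it pays, so $\alg\ge\Lambda\Oh$.

\emph{Case 2 (it does not halt).} Let $q_i$ be the quote $\ip\lambda{a_i}$ faced by item $i$. Apply Lemma~\ref{lem:cost} to each resource and discard the nonnegative terms of the inserted demands. For some $\gamma=1-O(\e)$ in $(0,1]$, this gives
\begin{equation}\label{eq:cover}
\sum_j\Rev_j\ \ge\ \gamma\sum_{i\in T}q_i-\e\Oh.
\end{equation}
Therefore
\[
\alg=\sum_i(c_i-q_i)^++\sum_j\Rev_j\ \ge\ \gamma\sum_{i\in T}(c_i-q_i)+\gamma\sum_{i\in T}q_i-\e\Oh\ =\ \gamma\val(T)-\e\Oh.\qedhere
\]
\end{proof}

\section{Prophet-with-Augmentations for Packing Integer Programs}\label{sec:prophet}

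\subsection{Model and Notation}

Items $t=1,\dots,n$ arrive in this order. Item $t$ has a known size $a_t$ and a base value $V_t\ge0$, drawn independently from a known distribution. The adversary sees all of $V_1,\dots,V_n$ and chooses values $C_t\ge V_t$. The algorithm sees only $C_t$, and collects it if it accepts the item. Let $x_t$ be the probability that $t$ belongs to the offline optimum of the base values, with ties broken by a fixed rule. Then $\sum_ta_tx_t\le B\cdot\one$.

\subsection{Algorithm}

Let $\Lambda':=\Lambda/\e$, and note that $B^*(d\Lambda',\e)=O(B^*(d\Lambda,\e))$. We run \textsc{SpreadPricing}$(\OPT_{base},\Lambda')$, with the budget rescaled as in \S\ref{sec:byz}. After item $t$, resource $j$ receives a delivery if one is needed to bring its number of deliveries to $\lfloor\sum_{u\le t}a_{uj}x_u\rfloor$.

\subsection{Analysis}

Following \cite{AGMS22}, we compare with a solution that decides on each item independently. For each $t$, keep $V_t$ and redraw all other base values, using fresh randomness. Let $\psi_t$ indicate that $t$ belongs to the optimum of the resulting instance. The pairs $(V_t,\psi_t)$ are independent, and $\E\psi_t=x_t$. The next lemma is also proved in Appendix~\ref{app:reg}.

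\begin{lemma}\label{lem:regpro}
The set $T:=\{t:\psi_t=1\}$ is regular with probability at least $1-\e/\Lambda'$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:prophet}]
Normalize $\OPT_{base}=1$ and let $Y:=\sum_tV_t\psi_t$. Then $\E Y=1$. By independence and $V_t\le\Lambda$, we have $\E Y^2\le1+\Lambda\le2\Lambda$. Let $\mathcal E$ be the event that $T$ is regular and $Y\le\Lambda'$. Whatever the augmentations are, $\val(T)\ge Y$. So Theorem~\ref{thm:path} gives $\alg\ge(1-O(\e))Y\one_{\mathcal E}-\e$. Finally,
\[
\E[Y(1-\one_{\mathcal E})]\ \le\ \frac{\E Y^2}{\Lambda'}+\Lambda'\Pr[T\text{ is not regular}]\ \le\ 3\e.\qedhere
\]
\end{proof}

\begin{remark}
Some bound on the base values is needed. Take $d=1$ and unit sizes, and let $V_t=2^t$ with probability $2^{-t-1}$ and $V_t=0$ otherwise. For $B\ge1$ we have $\OPT_{base}\ge n/4$. The adversary sets $C_u=2^u$ for all $u$ up to the last nonzero item. A deterministic algorithm then amounts to a set of at most $B$ positions, and each position has expected value at most $1$.
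\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section $d$ is large, and $o(1)$ refers to $d\to\infty$. We use random instances and randomized adversaries. By averaging, each algorithm then fails on some fixed instance.

\subsection{From Couplings to Hard Instances}

\begin{definition}
An \emph{$(m,p,\theta)$-coupling} is a joint distribution of $(\xi_t,L_t)_{t=1}^{2m}$ such that:
\begin{enumerate}
\item[(a)] the $\xi_t$ are independent Bernoulli$(p)$ variables;
\item[(b)] $(L_t)$ is a nonnegative martingale in its own filtration, with $\E L_t=1$ and $\E L_t^2\le\sqrt d$;
\item[(c)] $\E[L_t\xi_t]\ge\theta$ for every $t$.
\end{enumerate}
\end{definition}

The variable $L_t$ may depend on later $\xi$'s. This is where clairvoyance is used.

\begin{lemma}\label{lem:reduce}
Suppose an $(m,p,\theta)$-coupling exists with $\theta\ge\frac12$ and $\ln d\le m\le d^{1/10}$. Let $B\le m$ satisfy $\Pr[\mathrm{Bin}(m,p)>B]\le d^{-2}$. Then in both models, with $\Lambda=1$, every algorithm has ratio at most
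\[
\frac{B/\theta+1}{m-2\sqrt m}.
\]
\end{lemma}
\begin{proof}
Take an independent copy of the coupling for each resource $j$. Put $g_t:=(\xi_{t,j})_j$ and $\lambda_t:=(L_{t,j}/d)_j$. The vectors $g_t$ are independent with law $\nu:=\mathrm{Bernoulli}(p)^{d}$, and the first $m$ of them fit into the budget with probability at least $1-1/d$. The sequence $(\lambda_t)$ is a martingale with $\E\|\lambda_t\|_1=1$. Let $\theta':=\theta-d^{-1/8}$ and define the \emph{menu}
\[
A_t:=\{a\in\{0,1\}^d:\ip{\lambda_t}a\ge\theta'\}.
\]
The variable $\ip{\lambda_t}{g_t}$ has mean at least $\theta$ and variance at most $d^{-1/2}$. By Chebyshev's inequality, $g_t\in A_t$ for all $t$ except with probability $2md^{-1/4}$.

\emph{The ideal input.} This input has at most $2m$ rounds. Round $t$ lists all vectors of $\{0,1\}^d$ in a fixed order, with value $1$ for those in $A_t$ and $0$ for the others. Let $s_t$ be the sum of the vectors that the algorithm accepts in round $t$. It depends only on $\lambda_1,\dots,\lambda_t$ and on independent randomness. Hence
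\[
\theta'\,\E[\alg]\ \le\ \E\sum_t\ip{\lambda_t}{s_t}\ =\ \E\Big\langle\lambda_{2m},\sum_ts_t\Big\rangle\ \le\ B.
\]
So $\E[\alg]\le B/\theta'=B/\theta+o(1)$. It remains to produce this input in each model.

\emph{Byzantine model.} There are $m$ green items of value $1$, with independent sizes drawn from $\nu$. Call them $g_1,\dots,g_m$ in order of arrival. These vectors are still independent with law $\nu$, and they are independent of the sorted arrival times. The adversary draws $(\lambda_t)$ from its conditional law given $g_1,\dots,g_m$. At the arrival time of $g_t$ it presents round $t$, in which the entry $g_t$ is green and all others are red.

If some $g_t\notin A_t$, or if $\OPT(\G)\ne m$, it instead gives all red items value $0$. This case adds at most $m(2md^{-1/4}+1/d)=o(1)$ to $\E[\alg]$. In all other cases the algorithm sees the ideal input and the estimate $m$. Moreover $\E\OPT(\G)\ge m-1$.

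\emph{Prophet model.} The base instance has $N$ rounds, each listing all of $\{0,1\}^d$. Vector $a$ has base value $1$ with probability $q_a$ and $0$ otherwise, where $q_a/(1-q_a)=\nu(a)m/N$. Given that a round has exactly one nonzero item, the size of that item has law $\nu$. As $N\to\infty$, the number $R$ of nonzero items converges to Poisson$(m)$ and has bounded second moment, while the probability that two share a round tends to $0$. Since $\E\min\{\mathrm{Poisson}(m),m\}\ge m-\sqrt m$, we have $\OPT_{base}\ge m-2\sqrt m\ge1$ for large $N$.

Suppose $R\le2m$ and no two nonzero items share a round. The adversary calls their sizes $g_1,\dots,g_R$ and draws $(\lambda_t)$ from its conditional law. If $g_t\in A_t$ for all $t\le R$, it raises the values of $A_t$ to $1$ in the round containing $g_t$. This is the ideal input, interleaved with worthless rounds at independent positions. In every other case the adversary does nothing, so $\alg\le R$. For large $N$, these cases add $o(1)$ to $\E[\alg]$.
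\end{proof}

\subsection{Two Couplings}

\begin{lemma}[Halving]\label{lem:halve}
Let $K:=\lfloor\frac14\log_2d\rfloor$ and let $\ell$ be an integer with $K\ell\ge2m$. Let $\mathcal A$ be an event on $\ell$ independent Bernoulli$(p)$ bits that is invariant under permuting them and has probability $q\ge d^{-1/4}$. Then there is an $(m,p,\theta)$-coupling with $\theta=\frac12(p+\E[\xi_1\mid\mathcal A])$.
\end{lemma}
\begin{proof}
Cut an infinite sequence $\xi$ of independent Bernoulli$(p)$ bits into windows of length $\ell$. Independently draw $J$ with $\Pr[J=k]=2^{-k}$ for $k\ge1$. Let $I$ indicate that window $J$ satisfies $\mathcal A$. Then $I$ is independent of $J$. For $t$ in window $k\le K$, set
\[
L_t:=q^{-1}\,2^{k-1}\,I\cdot\one[J\ge k].
\]
Between windows, a nonzero $L_t$ doubles or drops to zero with equal probability. So $L$ is a martingale with mean $1$, and $\E L_t^2=2^{k-1}/q\le\sqrt d$. Also $\E[L_t\xi_t]=\E[\xi_t\mid I=1,J\ge k]$. Under this conditioning, $J=k$ with probability $\frac12$, and then $\xi_t$ has mean $\E[\xi_1\mid\mathcal A]$. Otherwise it has mean $p$.
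\end{proof}

\begin{lemma}[Hilbert Transform]\label{lem:hilbert}
For $m\ge\ln^2d$ there is an $(m,\frac12,\theta)$-coupling with $\theta=\frac12+\Omega\big(\ln m\cdot\sqrt{(\ln d)/m}\big)$.
\end{lemma}
\begin{proof}
For $1\le t\le2m$ and $-2m<u\le2m$, let $H_{tu}:=1/(\pi(t-u))$ if $u\ne t$, and $H_{tt}:=0$. By Lemma~\ref{lem:hilbineq}, $H$ has operator norm at most $1$. Let $z\in\mathbb R^{4m}$ and $z'\in\mathbb R^{2m}$ be independent standard Gaussian vectors. Then
\[
\zeta:=Hz+(\mathrm{Id}-HH^\top)^{1/2}z'
\]
is also a standard Gaussian vector. With $b:=\sqrt{(\ln d)/(8m)}$, set
\[
\xi_t:=\one[\zeta_t>0],\qquad L_t:=\prod_{-2m<u\le t}\exp(bz_u-b^2/2).
\]
Properties (a) and (b) hold, because $\E L_t^2\le e^{4mb^2}=\sqrt d$. Reweighting by $L_t$ shifts the mean of each $z_u$ with $u\le t$ to $b$, and changes nothing else. Under the reweighted measure, $\zeta_t$ is therefore Gaussian with variance $1$ and mean
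\[
\frac b\pi\sum_{k=1}^{t+2m-1}\frac1k\ \ge\ \frac b\pi\ln m .
\]
Now $\E[L_t\xi_t]$ is the probability that this Gaussian is positive. Since $m\ge\ln^2d$ gives $b\ln m=O(1)$, that probability is $\frac12+\Omega(b\ln m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $p=\frac12$ and $\ln^2d\le m\le d^{1/10}$. In Lemma~\ref{lem:halve} take $\ell=2\lceil m/K\rceil\ge\ln d$. Let $\mathcal A$ be the event that at least $\ell/2+x$ bits equal $1$, where $x=\lfloor\sqrt{\ell\ln d}/10\rfloor$. By Lemma~\ref{lem:binom}, $\mathcal A$ has probability at least $d^{-0.16}/15\ge d^{-1/4}$. This gives $\theta\ge\frac12+\frac x{2\ell}=\frac12+\Omega((\ln d)/\sqrt m)$. Taking the better of this coupling and that of Lemma~\ref{lem:hilbert}, we obtain $\theta=\frac12+\delta$ with
\[
\delta=c_1\,\frac{\ln d+\sqrt{\ln d}\,\ln m}{\sqrt m}
\]
for an absolute constant $c_1>0$. Necessarily $\delta\le\frac12$.

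By Hoeffding's inequality, Lemma~\ref{lem:reduce} applies with $B=\lceil m/2+\sqrt{m\ln d}\rceil$. For large $d$ it bounds the ratio by
\[
\frac{1+O(\sqrt{(\ln d)/m})}{1+2\delta}\ \le\ 1-\delta+O\Big(\frac{\delta}{\sqrt{\ln d}}\Big)\ \le\ 1-\frac\delta2 .
\]
Now let $m:=\lfloor c_1^2B^*(d,\e)/20\rfloor$. If $\e_0$ is small and $d\ge\e^{-30}$, then $d$ is large and $\max\{\ln^2d,1/\e\}\le m\le d^{1/10}$. Using $\ln(d/\e)\le2\ln d$ we get $\delta^2\ge c_1^2\e^2B^*(d,\e)/(4m)\ge5\e^2$. So the ratio is below $1-\e$ at a budget $B\ge m/2=\Omega(B^*(d,\e))$. Scaling extends this to all smaller budgets.
\end{proof}

\subsection{Constant Ratios and Instances with Few Items}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $p:=r/5$ and $\ell:=\lfloor\ln d/(4\ln(1/p))\rfloor$, so that $p^\ell\ge d^{-1/4}$. In both constructions below, $m=\Theta_r(\ln^2d)$ and $B:=\lceil2pm\rceil$. A Chernoff bound then gives $\Pr[\mathrm{Bin}(m,p)>B]\le d^{-2}$.

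First apply Lemma~\ref{lem:halve} with $m=\lfloor K\ell/2\rfloor$ and with $\mathcal A$ the event that all $\ell$ bits equal $1$. Then $\theta\ge\frac12$, and Lemma~\ref{lem:reduce} bounds the ratio by $4p+o(1)<r$ in both models.

That construction has exponentially many items. To obtain a small Byzantine instance, we again begin with an ideal input. Now let $K:=\lfloor\frac18\log_2d\rfloor$ and $m:=K\ell$. There are $2m\le\ln^2d$ items, each of value $1$. Window $k\le K$ consists of two blocks $(k,0)$ and $(k,1)$ of $\ell$ items each. The windows arrive in order. Within a window, the $i$th items of the two blocks arrive together, the one from block $0$ first. The $m$ arrival times are sorted independent uniform points.

Draw uniform bits $b_1,\dots,b_K$. Block $(k,b_k)$ is red, and the other block of window $k$ is green. Each resource is \emph{special} independently with probability $d^{-3/4}$, and in that case it receives a uniform label $y\in\{0,1\}^K$. For every $k$ such that $y_i=b_i$ for all $i<k$, the items of block $(k,y_k)$ have size $1$ in this resource. All remaining entries of the size matrix are independent Bernoulli$(p)$.

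The input up to the end of window $k$ is independent of $b_k$. So any algorithm accepts as many red items as green items in expectation. With probability at least $1-\exp(-d^{1/8})$, some resource has label $b$. Every red item has size $1$ in that resource, so at most $B$ red items are accepted. Thus $\E[\alg]\le2B+o(1)$.

Finally, we compare the green sizes with independent ones. Let $\nu_0:=\mathrm{Bernoulli}(p)^m$. A special resource has forced entries in at most one green block, namely the one in the first window where $y$ and $b$ differ. Given $b$, the rows of the green matrix are therefore independent with law $(1-d^{-3/4})\nu_0+d^{-3/4}\nu_1$, where $\nu_1\le p^{-\ell}\nu_0\le d^{1/4}\nu_0$. Each row has $\chi^2$-divergence at most $d^{-3/2}d^{1/4}$ from $\nu_0$. The whole matrix thus has $\chi^2$-divergence at most $(1+d^{-5/4})^d-1\le2d^{-1/4}$ from an independent Bernoulli$(p)$ matrix, and total variation distance at most $d^{-1/8}$.

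In the real instance, the green sizes are independent Bernoulli$(p)$ vectors. The adversary sees them in arrival order, and draws $b$ and the red items from their conditional law in the ideal input. The real and ideal inputs are within total variation distance $d^{-1/8}$, and $\OPT(\G)=m$ except with probability $1/d$. So $\E[\alg]\le2B+o(1)$ even if the algorithm is told $\OPT(\G)$. The ratio is at most $4p+o(1)<r$, against both $\OPT(\G)$ and $\OPT(\G\setminus\gmax)$.
\end{proof}

\section{Byzantine Packing Integer Programs without an Estimate}\label{sec:noest}

We now prove Theorem~\ref{thm:noest}. The adversary knows everything except the algorithm's one random choice. We may assume that $1/\e$ is an integer, and we set $k:=\e^{-3}$.

\subsection{Algorithm}

Divide time into \emph{slots} of length $\e$. The algorithm combines three procedures.

\paragraph{Lottery.} As in \cite{BGSZ20}, accept the item in a uniformly random position. The other two procedures run as if the lottery did not exist.

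\paragraph{Scout.} At the start of each slot, let $M$ be the largest value seen so far. If there is none, or if $M=0$, the scout is closed for the slot. Otherwise its price $\mu$ starts at $\mu_0:=\e^2M/(kn^2)$. It quotes $\mu\|a\|_\infty$ for an item of size $a$, and after a sale it sets $\mu\gets\mu(1+\|a\|_\infty/k)$. Its revenue in the slot is thus $k(\mu-\mu_0)$. It closes for the rest of the slot once this revenue reaches $nM/\e$.

\paragraph{Main.} Let $\Oh$ be the value accepted by the scout in the second slot. If $\Oh>0$, start \textsc{SpreadPricing}$(\Oh,\Lambda)$ at time $2\e$, with $\Lambda:=8dB/\e^2$. It rescales the sizes internally as in \S\ref{sec:byz}, and makes only the deliveries scheduled after time $2\e$.

\medskip
Each item faces the lower of the scout's quote and the main quote, where an inactive procedure quotes $\infty$. It is accepted if its value is at least this quote. The sale is recorded only by the procedure that made that quote.

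\subsection{Analysis}

The budget is large enough for the main procedure, because $B\ge\e^{-5}$ implies
\[
B^*(d\Lambda,\e)=O\big(B^*(d,\e)+\e^{-2}\ln^3B\big)=O\big(B^*(d,\e)+B^{2/5}\ln^3B\big).
\]
The main procedure uses at most $(1-\e)B$ of each resource. In each slot, $\mu/\mu_0\le2+2n^3/\e^3$, and a sale multiplies $\mu$ by at least $\exp(\|a\|_\infty/(2k))$. So the scout and the lottery together use $O(\e^{-4}\ln(n/\e))\le\e B$. The solution is therefore feasible.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:noest}]
Let $V:=\OPT(\G\setminus\gmax)$, and assume $V>0$. Take a solution attaining $V$ and drop its items of value below $\e V/n$, which loses at most $\e V$. Call its $k-1$ most valuable items \emph{heavy} (all of them, if there are fewer) and the others \emph{light}. Each light item has value at most $\e^3V$. We also call $\gmax$ heavy, but count it at a reduced value, equal to the largest value of another heavy item. Write $v(\cdot)$ for values counted in this way. A slot is \emph{informed} if a heavy item arrives in an earlier slot.

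We may assume that no value exceeds $nV$, since on any other input the lottery earns $V$ in expectation. In an informed slot we then have $\e V/n\le M\le nV$. We may also assume that the scout never closes in an informed slot and that $\Oh\le V$, since otherwise it has already earned $V$.

\emph{Heavy items.} Let $\mathcal H$ be the set of heavy items in informed slots. A slot contains at most $k$ of them, and the scout quotes each at most its final price $\mu$ for that slot. Since $k\mu$ is the slot's revenue plus $k\mu_0\le\e^2V$, the scout's quotes for $\mathcal H$ total at most its revenue plus $\e V$.

\emph{Light items.} Let $\mathcal L$ be the set of light items arriving after time $2\e$, and let $Y$ be the light value in the second slot. Let $\mathcal E$ be the event that the second slot is informed, $Y\ge\e^2V/2$, and $\mathcal L$ is regular.

If the total light value exceeds $\e V$, then $\Pr[\mathcal E]\ge1-6\e$. Indeed, there are then $k$ heavy items, so the first condition fails with probability $(1-\e)^k\le\e$. The second fails with probability at most $4\e$ by Chebyshev's inequality, because $\E Y\ge\e^2V$ and $\mathrm{Var}(Y)\le\e^3V\,\E Y$. The third fails with probability at most $\e$ by Lemma~\ref{lem:regbyz}, since a suffix of a regular ledger is regular.

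Suppose $\mathcal E$ holds. In the second slot $\mu\le\mu_0+\Oh$, and the light items satisfy $\sum\|a_i\|_\infty\le\min\{n,dB\}$. Each light item in that slot is either accepted or worth less than its quote. So $\Oh\ge Y-n\mu_0-dB\,\Oh$. As $n\mu_0\le\e^2V/4$, this gives $\Lambda\Oh\ge V$. If the main procedure halts, it has therefore earned $V$, by Case~1 in \S\ref{sec:combine}. Otherwise \eqref{eq:cover} holds for $T=\mathcal L$, because Lemma~\ref{lem:cost} allows arbitrary sales.

\emph{Total value.} The utility of an item is at least its value minus either quote. Adding utilities and revenues as in \S\ref{sec:combine}, we find that on every input the expected value is at least
\[
\min\big\{V,\ v(\mathcal H)+(1-O(\e))\,v(\mathcal L)\,\one_{\mathcal E}-2\e V\big\}.
\]
We bound the expected shortfall from $V$. The first heavy item to arrive is missing from $\mathcal H$, but the addition of $\gmax$ makes up for it. Any other heavy item is missing only if it shares a slot with the earliest of the remaining heavy items. For each item this has probability $\e$, so the expected loss is at most $2\e V$. The light items either total at most $\e V$, or lose $O(\e V)$ in expectation through early arrival and the failure of $\mathcal E$. The expected shortfall is thus $O(\e V)$.
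\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:noest}]
The bound $\Omega(\log^2d)$ follows from the small instance of Theorem~\ref{thm:lower}(ii), padded with worthless red items. For $\Omega(\log n)$ we use one constraint, unit sizes, and two copies of the standard double-or-nothing sequence (cf.\ \cite{HK83,BGSZ20}).

Let $D:=\lfloor\log_2n\rfloor-2\ge1$ and $N:=2^D$. Draw independent $X\in\{0,\dots,N\}$ and $Y\in\{0,\dots,D\}$, each of which is at least $i$ with probability $2^{-i}$ for all $i$ in its range. There are two green items, both of value $2^{X-D+Y}$. At the first green time, the adversary presents the values $2^{-D},2^{-D+1},\dots,2^X$. At the second, it presents $2^{X-D},2^{X-D+1},\dots,2^{X-D+Y}$. In each list the green item takes its proper place and the other items are red. Worthless items at time $1$ bring the count to $n$.

The expected benchmark is $2^{-D}(1+N/2)(1+D/2)\ge D/4$. Fix the two times and the algorithm's coins. On the first list, the algorithm amounts to a set of at most $B$ positions, and each has expected value at most $1$. Given $X$, the same holds for the second list with $2^{X-D}$ in place of $1$, and $\E\,2^{X-D}\le1$. So $\E[\alg]\le2B$, and the ratio is at most $8B/D$.
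\end{proof}

\appendix

\section{Useful Prior Results}

\begin{lemma}[Hilbert's inequality; see \cite{MV74}]\label{lem:hilbineq}
For finitely supported real sequences $x,y$ indexed by the integers, $\big|\sum_{t\ne u}x_ty_u/(t-u)\big|\le\pi\|x\|_2\|y\|_2$.
\end{lemma}

\begin{lemma}[{\cite[Proposition~7.3.2]{MV08}}]\label{lem:binom}
For even $\ell$ and an integer $x\in[0,\ell/8]$, we have $\Pr[\mathrm{Bin}(\ell,\frac12)\ge\ell/2+x]\ge\frac1{15}e^{-16x^2/\ell}$.
\end{lemma}

\section{Random Ledgers Are Regular}\label{app:reg}

The \emph{truncated variation} of a function $X$ on an interval $I$ is
\[
\TV^u(X):=\sup\sum_i\big(|X(t_i)-X(s_i)|-u\big)^+,
\]
where the supremum is over finite sequences $s_1\le t_1\le s_2\le t_2\le\cdots$ in $I$. It is a convex function of $X$.

\begin{lemma}\label{lem:tv}
Let $M$ be a sum of independent centered variables in discrete time, or a centered compound Poisson process. Suppose its jumps are at most $1$ in absolute value, and its increment over $I$ has variance at most $v$. Then for $u\ge2$,
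\[
\E\exp\big(\TV^u(M)/u\big)\le2\exp(160v/u^2).
\]
\end{lemma}
\begin{proof}
Let $\tau_0$ be the start of $I$. Let $\tau_{i+1}$ be the first later time in $I$ at which $|M(t)-M(\tau_i)|\ge u/2$, if there is one. Let $N$ be the last index for which $\tau_N$ exists. Each step from $\tau_i$ to $\tau_{i+1}$ moves $M$ by at most $u/2+1\le u$. Hence $|M(t)-M(s)|\le u+u\cdot\#\{i:\tau_i\in(s,t]\}$, and so $\TV^u(M)\le uN$.

Let $v(t)$ be the variance of $M(t)-M(\tau_0)$, and put $\eta_i:=v(\tau_{i+1})-v(\tau_i)$. Condition on the history up to $\tau_i$. By Kolmogorov's maximal inequality, the probability that $\tau_{i+1}$ exists and $\eta_i\le u^2/32$ is at most $1/8$. So the conditional expectation of $\one[N>i]\exp(-160\eta_i/u^2)$ is at most $1/8+e^{-5}<e^{-2}$.

Since $\sum_i\eta_i\le v$, iterating gives $\Pr[N\ge i]\le\exp(160v/u^2-2i)$. The lemma follows from $\E e^N\le\sum_{i\ge0}e^i\Pr[N\ge i]$.
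\end{proof}

\begin{proof}[Proof of Lemmas~\ref{lem:regbyz} and~\ref{lem:regpro}]
Write $\Lambda$ for the parameter given to \textsc{SpreadPricing}, and fix a resource. In the Byzantine model, insert extra demands at independent uniform times so that the demands total exactly $B$. In either model, let $b(t)$ be the expected total demand up to time $t$, and let $X(t)$ be the actual total minus $b(t)$.

For integers $k,m\in[0,B]$, consider the interval $I:=\{t:k\le b(t)\le k+m+2\}$. We claim that on $I$, for $u\ge4$,
\begin{equation}\label{eq:mgf}
\E\exp\big(\TV^u(X)/u\big)\le2\exp\big(640(m+2)/u^2\big).
\end{equation}
In the prophet model this follows from Lemma~\ref{lem:tv}, since the variance of each demand is at most its mean.

In the Byzantine model $b(t)=Bt$ and $X(t)=\sum_iy_i(\one[t_i\le t]-t)$. Replace each demand $i$ by an independent Poisson$(1)$ number of copies. The first copy, if there is one, arrives at $t_i$, and the others arrive at fresh uniform times. The centered total $M(t)$ is a compound Poisson process with variance $\sum_iy_i^2\le B$ per unit time. Moreover, $\E[M\mid(t_i)]=(1-1/e)X$. By convexity, and since $1-1/e\ge\frac12$,
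\[
\E\big[\TV^{u/2}(M)\mid(t_i)\big]\ \ge\ \TV^{u/2}(X/2)\ =\ \tfrac12\TV^u(X).
\]
Jensen's inequality and Lemma~\ref{lem:tv}, applied with $u/2$, now give \eqref{eq:mgf}.

Consider a prefix of the ledger that contains $k'$ deliveries and ends at time $t$, where $t=0$ for the empty prefix. Almost surely its sum is $X(t)+b(t)-k'$, and $b(t)-k'\in[0,2)$. Now take a block with $m$ deliveries that is preceded by $k$ deliveries. Every prefix that ends just before or inside this block ends at a time in $I$.

For an integer $h\in[12,B]$, put $u:=h/3$. Each $h$-swing in the block gives a subinterval of $I$ on which $X$ changes by more than $h-2\ge2u$. Disjoint swings give non-overlapping subintervals. So the block has at most $\TV^u(X)/u$ disjoint $h$-swings. By \eqref{eq:mgf} and Markov's inequality,
\[
\Pr\big[\TV^u(X)/u>5760m/h^2+\sigma\big]\le2\exp(11520/h^2-\sigma)\le2e^{80-\sigma}.
\]
A union bound over the resource and over $k,m,h$ gives failure probability at most $2d(B+1)^3e^{80-\sigma}\le\e/\Lambda$.
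\end{proof}

{\small
\begin{thebibliography}{BLMSX25}

\bibitem[AAP93]{AAP93} B.~Awerbuch, Y.~Azar, and S.~Plotkin. Throughput-competitive on-line routing. In \emph{FOCS}, 1993.

\bibitem[AD15]{AD15} S.~Agrawal and N.~R. Devanur. Fast algorithms for online stochastic convex programming. In \emph{SODA}, 2015.

\bibitem[AGMS22]{AGMS22} C.~J. Argue, A.~Gupta, M.~Molinaro, and S.~Singla. Robust secretary and prophet algorithms for packing integer programs. In \emph{SODA}, 2022. arXiv:2112.12920.

\bibitem[ANR95]{ANR95} Y.~Azar, J.~Naor, and R.~Rom. The competitiveness of on-line assignments. \emph{J. Algorithms}, 18, 1995.

\bibitem[AWY14]{AWY14} S.~Agrawal, Z.~Wang, and Y.~Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Oper. Res.}, 62, 2014.

\bibitem[BGSZ20]{BGSZ20} D.~Bradac, A.~Gupta, S.~Singla, and G.~Zuzic. Robust algorithms for the secretary problem. In \emph{ITCS}, 2020. arXiv:1911.07352.

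\bibitem[BLMSX25]{BLMSX25} M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

\bibitem[BS96]{BS96} M.~Brokate and J.~Sprekels. \emph{Hysteresis and Phase Transitions}. Springer, 1996.

\bibitem[DK23]{DK23} I.~Diakonikolas and D.~M. Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.

\bibitem[FGL15]{FGL15} M.~Feldman, N.~Gravin, and B.~Lucier. Combinatorial auctions via posted prices. In \emph{SODA}, 2015.

\bibitem[FK01]{FK01} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.}, 63, 2001.

\bibitem[FSZ16]{FSZ16} M.~Feldman, O.~Svensson, and R.~Zenklusen. Online contention resolution schemes. In \emph{SODA}, 2016.

\bibitem[GKRS20]{GKRS20} P.~Garg, S.~Kale, L.~Rohwedder, and O.~Svensson. Robust algorithms under adversarial injections. In \emph{ICALP}, 2020. arXiv:2004.12667.

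\bibitem[GM09]{GM09} S.~Guha and A.~McGregor. Stream order and order statistics: quantile estimation in random-order streams. \emph{SIAM J. Comput.}, 38, 2009.

\bibitem[GM16]{GM16} A.~Gupta and M.~Molinaro. How the experts algorithm can help solve LPs online. \emph{Math. Oper. Res.}, 41, 2016.

\bibitem[GSW25]{GSW25} R.~Ghuge, S.~Singla, and Y.~Wang. Single-sample and robust online resource allocation. arXiv:2505.02963, 2025.

\bibitem[HK83]{HK83} T.~P. Hill and R.~P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. \emph{Trans. Amer. Math. Soc.}, 278, 1983.

\bibitem[ISW20]{ISW20} N.~Immorlica, S.~Singla, and B.~Waggoner. Prophet inequalities with linear correlations and augmentations. In \emph{EC}, 2020. arXiv:2001.10600.

\bibitem[KM20]{KM20} T.~Kesselheim and M.~Molinaro. Knapsack secretary with bursty adversary. In \emph{ICALP}, 2020. arXiv:2006.11607.

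\bibitem[KP70]{KP70} S.~Kwapie\'n and A.~Pe\l czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.

\bibitem[KRTV14]{KRTV14} T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking. Primal beats dual on online packing LPs in the random-order model. In \emph{STOC}, 2014.

\bibitem[\L oc18]{Loc18} R.~M. \L ochowski. A new inequality for the Riemann--Stieltjes integrals driven by irregular signals in Banach spaces. \emph{J. Inequal. Appl.}, 2018.

\bibitem[MV74]{MV74} H.~L. Montgomery and R.~C. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc.}, 8, 1974.

\bibitem[MV08]{MV08} J.~Matou\v sek and J.~Vondr\'ak. \emph{The Probabilistic Method}. Lecture notes, Charles University, 2008.

\bibitem[Ope26]{OAI26} OpenAI. One sample suffices for matroid prophet inequalities against an almighty adversary. Preprint, github.com/openai/math, 2026.

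\end{thebibliography}
}

\end{document}
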